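# Choosing the Path before the Vehicle: the Sharp Loss of Time on Narrow Roads under Separate Acceleration Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum time planners for car-like vehicles commonly fix a geometric path first and optimise the speed afterwards. We determine the order of the worst-case loss of this splitting on narrow roads. The vehicle moves from rest to rest, with linear and quadratic drag. Its longitudinal and lateral accelerations have separate limits, the former not exceeding the latter. The road has arbitrary length and shape. It contains a reference line with radius of curvature at least $R$ and extends at most $w$ to each side of it.

For $w/R$ below an absolute constant, we construct one path, depending only on the road, on which every such vehicle comes within a factor $1+O((w/R)^{2/7})$ of its own global optimum. The exponent $2/7$ cannot be improved. The minimum curvature line, in contrast, can lose a factor arbitrarily close to $\sqrt{3/2}$ however narrow the road is. If a friction circle replaces the separate limits, no choice of path independent of the vehicle has a vanishing worst-case loss.

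## 1. Introduction and Motivation

To drive along a road in minimum time one must choose both a path and a speed law. The two can be optimised together, but the resulting problem is not convex. For a point mass there are exact algorithms [4] and approximation schemes with a safety margin [6], both computationally expensive. Fast methods, including the recent biconvex ones [13, 15], work by local improvement.

The alternative is the path–velocity decomposition [10], in which a geometric criterion selects the path and the dynamics enters only afterwards. The second stage is well understood [2, 5, 12, 14]. Bertolazzi and Frego [1] solved its basic Bang-Bang manoeuvre semi-analytically for a vehicle with linear and quadratic drag, and a limit on the lateral acceleration was added in [8]. Their stated aim was to use this module to find the time optimal trajectory on a road.

That programme depends on a question about the first stage: *how much time is lost by choosing the path without looking at the vehicle?* The usual choice minimises the integral of the squared curvature, possibly blended with the length or alternated with the speed optimisation [3, 9, 11]. Its quality has been assessed by experiment. We know of no earlier bound, uniform over roads and vehicles, that compares such a path with the global optimum.

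We answer the question for the vehicle of [1, 8] on narrow roads, for motions from rest to rest and longitudinal limits not exceeding the lateral one. If $\delta$ bounds the ratio between the half-width and the smallest radius, then the worst-case relative loss of the best geometric path has order exactly $\delta^{2/7}$ as $\delta\to0$. The constants are independent of the length and shape of the road and of all five vehicle parameters. The upper bound is attained by concatenating manoeuvres of the kind solved in [1].

Uniformity over roads is the substance of this statement. In a bend of angle about $\sqrt\delta$, the width is enough to change the curvature of the path by a constant factor. A narrow road therefore still leaves much to choose, and the usual choice can remain about 22% slower than the optimum.

The path is obtained by joining locally optimal arcs, an idea that goes back to Whitney [16]. Joining them slowly, so as to lose only a factor close to one, is in the spirit of Fefferman's gentle partitions of unity [7]. A plain partition of unity gives the exponent $1/4$ here. The sharp exponent needs a transition adapted to the two arcs, which uses the curvature left over where they disagree.

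Section 2 states the problem and the main theorem. Section 3 bounds the speed of every motion by a function of the road. Section 4 constructs the transition, and Section 5 assembles the path and its speed law. Section 6 proves the lower bound. Section 7 examines the minimum curvature line and the friction circle.

## 2. The Optimal Control Problem

Let $p:[0,L]\to\mathbb R^2$ be a $C^1$ reference line with arc length $\sigma$, unit normal $\nu$ and piecewise continuous curvature $|\kappa|\le 1/R$. A *road* is a family of sections

$$\{p(\sigma)+n\,\nu(\sigma):\ n_-(\sigma)\le n\le n_+(\sigma)\},\qquad -w\le n_-\le0\le n_+\le w .$$

No regularity is required of the edges $n_\pm$, and $p$ need not be the centre line. An *arc in the road* is a curve $p(\sigma)+n\nu(\sigma)$ with Lipschitz coordinates $(\sigma,n)$ that respect the edges. A *path* is such an arc from the section $\sigma=0$ to the section $\sigma=L$.

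A *vehicle* is a choice of parameters

$$0<\overline a\le A,\qquad 0<\underline a\le A,\qquad c_0,c_1\ge0 .$$

Write $f(v)=c_0v+c_1v^2$. A *motion* is a $C^{1,1}$ traversal of a path, with speed $v$, arc length $s$ and curvature $k$, such that almost everywhere

$$\dot v=a-f(v),\qquad -\underline a\le a\le\overline a, \tag{1}$$

$$|k|\,v^2\le A\quad\text{where }v>0, \tag{2}$$

and $v(0)=v(T)=0$. A motion may stop, turn while at rest, and go back along the road. Let $v_\infty\in(0,\infty]$ be the asymptotic speed, at which $f(v_\infty)=\overline a$, with $v_\infty=\infty$ if there is no drag. Every motion has $v\le v_\infty$, hence $|\dot v|\le\overline a+\underline a\le 2A$ and

$$\left|\frac{d}{ds}\frac{v^2}{A}\right|\le4. \tag{3}$$

For a given vehicle, let $T(\gamma)$ be the infimum of the durations of the motions along the path $\gamma$, and let $T^*=\inf_\gamma T(\gamma)$. The *price of splitting* is

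$$\Pi(\delta)=\sup_{\text{roads with }w/R\le\delta}\ \ \inf_{\text{paths }\gamma}\ \ \sup_{\text{vehicles}}\ \frac{T(\gamma)}{T^*}.$$

**Theorem 1.** *There are absolute constants $C_-,C_+,\delta_0>0$ such that*

$$1+C_-\,\delta^{2/7}\le\Pi(\delta)\le1+C_+\,\delta^{2/7}\qquad\text{for }0<\delta\le\delta_0 .$$

*The lower bound already holds for roads of constant width and two fixed vehicles without drag.*

In Sections 3 and 5 we assume that $\delta$ is small, enlarge the bound $w$ so that $w=\delta R$, and put

$$\eta=\delta^{2/7}.$$

The constants implied by $O(\cdot)$ in those sections are absolute.

## 3. A Speed Bound that Depends only on the Road

We first observe that an arc of moderate curvature must follow the direction of the road. Let $\psi$ be the angle between its tangent and $p'(\sigma)$.

**Lemma 2.** *Let an arc in the road have length at least $\sqrt{Rw}$ and curvature $|k|\le2/R$. After reversing it if necessary, $\psi=O(\sqrt\delta)$ and $d\sigma/ds=1+O(\delta)$.*

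*Proof.* In curvilinear coordinates,

$$\frac{d\sigma}{ds}=\frac{\cos\psi}{1-\kappa n},\qquad \frac{dn}{ds}=\sin\psi,\qquad \frac{d\psi}{ds}=k-\kappa\frac{d\sigma}{ds}. \tag{4}$$

Since $|n|\le w$, every subarc of length $\sqrt{Rw}$ contains a point with $|\sin\psi|\le2\sqrt\delta$. Along that subarc $\psi$ varies by at most $4\sqrt\delta$. Thus $|\sin\psi|\le6\sqrt\delta$ everywhere, and the claim follows from the continuity of $\psi$. ∎

Prolong the road at both ends by straight strips of half-width $w$. Call a radius $r\ge R$ *passable at* $\sigma$ if some arc in the road with $|k|\le1/r$ joins the sections $\sigma-\eta r$ and $\sigma+\eta r$. The reference line shows that $R$ is passable everywhere. If $r$ is passable, so is every radius in $[R,r]$.

Let $\rho_0(\sigma)\in[R,\infty]$ be the supremum of the passable radii. Define $\rho$ as the largest 5-Lipschitz function on $[0,L]$ with

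$$\rho\le\rho_0,\qquad \rho(0)\le R,\qquad\rho(L)\le R. \tag{5}$$

Then $\rho\ge R$, and $\rho$ depends only on the road.

**Lemma 3.** *Every motion of every vehicle satisfies $(1-5\eta)\,v^2\le A\rho(\sigma)$ at all times.*

*Proof.* Put $r=v^2/A$. It suffices to consider a point where $(1-5\eta)r>R$. Take the maximal subarc around it on which $r>R$. This subarc has $|k|\le1/R$, and by (3) its length is at least $5\eta R/4\ge\sqrt{Rw}$.

By Lemma 2 it is parametrised by $\sigma$ in an interval $J\subset[0,L]$. On $J$, the function $r$ is 5-Lipschitz in $\sigma$, and it equals $R$ at both ends. Extend it by $R$ outside $J$.

Let $\sigma$ be such that $r'=(1-5\eta)r(\sigma)>R$. On $[\sigma-\eta r',\sigma+\eta r']$ we have $r\ge r'>R$. This interval therefore lies in $J$, and there $|k|\le1/r'$ by (2). So $r'$ is passable at $\sigma$.

Consequently the 5-Lipschitz function $(1-5\eta)r$ satisfies (5), and it is at most $\rho$. ∎

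## 4. Passing from One Arc to Another

The radius $\rho$ is realised, up to a small error, by different arcs in different places. To join two of them safely we must stay between them, since either may touch an edge of the road. We work here with graphs of $C^{1,1}$ functions. Inequalities for second derivatives hold almost everywhere.

**Lemma 4.** *Let $0<\alpha\le1$, and let $|d|\le1$ and $|d''|\le2$ on a closed interval $J$ of length at least $4/\sqrt\alpha$. There is $h\in C^{1,1}(J)$, lying pointwise between $0$ and $d$, which has the value and slope of $0$ at the left end and those of $d$ at the right end, and satisfies*

$$|h''|\le9\,\omega,\qquad \omega=\alpha+\frac{|d''|}{\alpha}.$$

*Proof.* Note that $|d''|\le\omega$. If $d$ and $d'$ vanish at a common point, switch from $0$ to $d$ there. Assume from now on that all zeros of $d$ are simple. For $x_1<x_2$ put

$$\Omega(x_1,x_2)=\int_{x_1}^{x_2}\min\left\{\int_{x_1}^x\omega,\ \int_x^{x_2}\omega\right\}dx\ \ge\ \frac{\alpha(x_2-x_1)^2}{4}. \tag{6}$$

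We claim that there are $x_-<x_m<x_+$ in $J$ such that $d$ has constant sign on $(x_-,x_+)$, say positive, and

$$\Omega(x_-,x_m)\ge d(x_m)/9,\qquad\Omega(x_m,x_+)\ge d(x_m)/9. \tag{7}$$

If $d$ has at most one zero, take an open interval of length $2/\sqrt\alpha$ free of zeros, with midpoint $x_m$. By (6) both quantities are at least $1/4$.

Otherwise take consecutive zeros $x_\pm$ and a maximum point $x_m$ between them. Put $H=d(x_m)$, $\Lambda=x_m-x_-$ and $P=H/\Lambda$. The slope $d'$ equals $P$ somewhere in $(x_-,x_m)$ and vanishes at $x_m$. Between these two points it lies in $[P/3,2P/3]$ on a set of measure at least $P/6$, because $|d''|\le2$. On that set both inner integrals in (6) are at least $P/(3\alpha)$. Hence

$$\Omega(x_-,x_m)\ge\max\left\{\frac{\alpha\Lambda^2}{4},\ \frac{H^2}{18\alpha\Lambda^2}\right\}\ge\frac{H}{\sqrt{72}}\ge\frac H9 .$$

The other half is symmetric, and (7) is proved.

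Define a bump $b$ on $[x_-,x_+]$ as follows. On each half, $b'$ is a constant multiple of the integrand in (6), scaled so that $b(x_\pm)=0$ and $b(x_m)=d(x_m)$. Then $b\in C^{1,1}$ is positive in the interior, $b'(x_\pm)=0$, and $|b''|\le9\omega$ by (7).

The ratio $d/b$ tends to infinity at $x_\pm$, since $d$ has no double zero. It therefore attains its minimum $\beta\in(0,1]$ at an interior point $x_0$, where $\beta b$ touches $d$ tangentially from below. Set $h=0$ before $x_-$, $h=\beta b$ on $[x_-,x_0]$, and $h=d$ after $x_0$. ∎

One such transition may have a large second derivative. An average of many of them, placed on disjoint intervals, costs very little.

**Lemma 5.** *Let $M\ge1$ be an integer. Let $|y_1''|,|y_2''|\le K$ and $|y_2-y_1|\le W$ on a closed interval $I$ of length at least $8M^{3/2}\sqrt{W/K}$. There is $y\in C^{1,1}(I)$, lying pointwise between $y_1$ and $y_2$, which has the value and slope of $y_1$ at the left end and those of $y_2$ at the right end, and satisfies*

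$$|y''|\le\left(1+\frac{1000}{M^2}\right)K .$$

*Proof.* Rescale so that $K=W=1$, and put $d=y_2-y_1$. Divide $I$ into consecutive intervals $J_1,\dots,J_{2M}$ of length at least $4\sqrt M$. With $i=\min\{j,2M+1-j\}$, define

$$q_j=\frac{i}{M(M+1)},\qquad u_j=\sum_{l<j}q_l,\qquad\alpha_j=\min\left\{1,\frac{36}{i}\right\}.$$

Then $\sum q_j=1$ and $\min\{u_j,1-u_j\}\ge q_j(i-1)/2$.

Let $h_j$ be given by Lemma 4 on $J_j$ with $\alpha=\alpha_j$, extended by $0$ to the left and by $d$ to the right. The function $y=y_1+\sum q_jh_j$ lies between $y_1$ and $y_2$ and has the required end data. On $J_j$,

$$y''=y_1''+u_jd''+q_jh_j'' .$$

If $i<36$, then $q_j|h_j''|\le27q_j\le1000/M^2$. If $i\ge36$, then

$$q_j|h_j''|\le\frac{i\,q_j}{4}|d''|+\frac{324}{M^2}\le\min\{u_j,1-u_j\}\,|d''|+\frac{324}{M^2}.$$

In both cases $y''$ is within $1000/M^2$ of the interval with endpoints $y_1''$ and $y_2''$, which is contained in $[-1,1]$. ∎

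**Remark 1.** Lemma 5 explains the exponent. A relative excess $\eta$ of curvature allows a transition of length about $\eta^{-3/4}\sqrt{Rw}$. By (3), the speed is constant up to a relative error $\eta$ over a length of about $\eta R$. The two lengths agree when $\eta^{7/2}=w/R$.

## 5. The Path and its Speed Law

### 5.1. Construction of the path

If $L\le\eta R$, take the two nodes $\sigma_0=0$ and $\sigma_1=L$. Otherwise $\int_0^Ld\sigma/\rho\ge\eta/2$, and we choose nodes $0=\sigma_0<\dots<\sigma_m=L$ that divide this integral into equal parts of size between $\eta/8$ and $\eta/4$. Write $\rho_i=\rho(\sigma_i)$. In both cases $\rho=(1+O(\eta))\rho_i$ on $[\sigma_i,\sigma_{i+1}]$. In the second case we also have

$$\eta\rho_i/9\le\sigma_{i+1}-\sigma_i\le\eta\rho_i/3. \tag{8}$$

**Proposition 6.** *There is a $C^{1,1}$ path $\Gamma$ from $p(0)$ to $p(L)$, depending only on the road, along which*

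$$|k|\le\frac{1+O(\eta)}{\rho(\sigma)},\qquad\frac{d\sigma}{ds}=1+O(\delta).$$

*Proof.* If $L\le\eta R$, take $\Gamma=p$. Otherwise, the radius $\max\{R,(1-\eta)\rho_i\}$ is passable at $\sigma_i$. Let $\gamma_i$ be a corresponding arc, with $\gamma_0$ and $\gamma_m$ on the reference line. By (8), both $\gamma_i$ and $\gamma_{i+1}$ cover $[\sigma_i,\sigma_{i+1}]$ with a margin of at least $\eta\rho_i/2$ on each side. This margin is much larger than $w$.

Choose Cartesian coordinates with the $x$-axis tangent to $\gamma_i$ at $\sigma_i$. The arc $\gamma_i$ turns by $O(\eta)$. By Lemma 2, the arc $\gamma_{i+1}$ and the reference line also have slope $O(\eta)$ on the common stretch. The sections there make an angle $O(\eta)$ with the vertical. The two arcs are thus graphs of functions $y_1,y_2$ with

$$|y_2-y_1|\le3w,\qquad |y_1''|,|y_2''|\le K=\frac{1+O(\eta)}{\rho_i},$$

where we may take $K\ge1/\rho_i$.

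Strictly between the sections $\sigma_i$ and $\sigma_{i+1}$ there is an $x$-interval of length $\eta\rho_i/20$. Put $M=\lfloor\eta^{-1/2}/43\rfloor$. Since $w/\rho_i\le\eta^{7/2}$,

$$8M^{3/2}\sqrt{3w/K}\le\frac{8\sqrt3}{43^{3/2}}\,\eta\rho_i\le\frac{\eta\rho_i}{20}.$$

Lemma 5 gives a function $y$ that passes from $y_1$ to $y_2$ on this interval. Continue it by $y_1$ to the left and by $y_2$ to the right. It has $|y''|\le(1+O(\eta))/\rho_i$, and hence slope $O(\eta)$.

We check that its graph lies in the road. Let $(X,Y)$ run upwards along a section. The three functions $Y-y_1(X)$, $Y-y_2(X)$ and $Y-y(X)$ are strictly increasing, and the third lies between the first two. Its zero therefore lies between their zeros. So the graph crosses each section once, transversally, at a point between those of $\gamma_i$ and $\gamma_{i+1}$.

These graphs coincide with $\gamma_i$ near each node $\sigma_i$, so they join into a $C^{1,1}$ path with the stated curvature bound. Lemma 2 gives the estimate for $d\sigma/ds$. ∎

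### 5.2. Concatenation of Bang-Bang manoeuvres

A *Bang-Bang manoeuvre* is a phase with $a=\overline a$ followed by a phase with $a=-\underline a$, as in [1]. The next lemma is the classical envelope construction [2, 14]. We state it so that the competing motion may cover more distance than necessary.

**Lemma 7.** *Let $0=s_0<\dots<s_m$, let $V_0=V_m=0$, and let $V_1,\dots,V_{m-1}$ be finite speeds in $(0,v_\infty]$. There is a concatenation of at most $m$ Bang-Bang manoeuvres that covers $[0,s_m]$, has $v\le V_i$ at each $s_i$, and has the following property. Its duration is at most $t_m-t_0$ whenever a function $\tilde v\ge0$ obeying (1) and times $t_0<\dots<t_m$ satisfy*

$$\tilde v(t_i)\le V_i,\qquad\int_{t_i}^{t_{i+1}}\tilde v\,dt\ge s_{i+1}-s_i\qquad\text{for all }i. \tag{9}$$

*Proof.* In terms of $E(s)=v^2$, condition (1) reads

$$-2\big(\underline a+f(\sqrt E)\big)\le E'\le2\big(\overline a-f(\sqrt E)\big). \tag{10}$$

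Let $\Phi_i$ be the solution with $\Phi_i(s_i)=V_i^2$ that uses full braking for $s<s_i$ and full acceleration for $s>s_i$. By comparison, every solution of (10) with $E(s_i)\le V_i^2$ lies below $\Phi_i$.

Take $E=\min_i\Phi_i$, and choose a minimal set of indices that gives the same minimum. It contains $0$ and $m$. For distinct indices $i,j$ in this set we have $\Phi_j(s_i)>V_i^2$, since otherwise $\Phi_j\le\Phi_i$ and $i$ would be redundant. Hence, for consecutive indices $i<j$ of the set, $E=\min\{\Phi_i,\Phi_j\}$ on $[s_i,s_j]$. This is a Bang-Bang manoeuvre from speed $V_i$ to speed $V_j$. Let its two phases last $\tau_1$ and $\tau_2$.

Suppose that $t_j-t_i<\tau_1+\tau_2$. Split $[t_i,t_j]$ into two parts of lengths at most $\tau_1$ and $\tau_2$. On the first part, $\tilde v$ is at most the speed of full acceleration starting from $V_i$. On the second, it is at most the speed of full braking ending at $V_j$. Thus $\int_{t_i}^{t_j}\tilde v\,dt<s_j-s_i$, contrary to (9). Summing over the manoeuvres proves the claim. ∎

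*Proof of the upper bound in Theorem 1.* Fix a vehicle. Let $s_i$ be the arc length of $\Gamma$ at $\sigma_i$. For $0<i<m$ put

$$V_i=\min\left\{v_\infty,\ \theta\sqrt{\frac{A\rho_i}{1-5\eta}}\right\},\qquad\theta=1-C\eta .$$

By (3), the speed law of Lemma 7 has $v^2/A\le(\theta^2+O(\eta))\rho_i$ on $[s_i,s_{i+1}]$. If the absolute constant $C$ is large enough, Proposition 6 shows that it satisfies (2) on $\Gamma$.

Now take any motion, along any path, with speed $v(t)$ and duration $T$. For $0<i<m$ let $t_i$ be the first time at which it reaches $\sigma_i$, and put $t_0=0$, $t_m=T$. By (4) it covers at least $(1-\delta)(\sigma_{i+1}-\sigma_i)$ between $t_i$ and $t_{i+1}$. Set

$$\tilde v(t)=\theta\,v(t/\Theta),\qquad\Theta=\frac{1+C'\delta}{\theta}.$$

If the absolute constant $C'$ is large enough, Lemma 3 and Proposition 6 give (9) at the times $\Theta t_i$. Moreover $\theta/\Theta\le\theta^2$, $f(v)\le\overline a$ and $\theta^2f(v)\le f(\theta v)\le f(v)$. Therefore

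$$-\underline a-f(\tilde v)\le-\frac\theta\Theta\big(\underline a+f(v)\big)\le\dot{\tilde v}\le\frac\theta\Theta\big(\overline a-f(v)\big)\le\overline a-f(\tilde v).$$

So $\tilde v$ obeys (1), and Lemma 7 yields $T(\Gamma)\le\Theta T=(1+O(\eta))T$. Take the infimum over all motions. ∎

**Remark 2.** Suppose that $\kappa$ is Lipschitz and that the edges are continuous with $n_-<0<n_+$. Then $\Gamma$ can be replaced by a clothoid spline with continuous curvature. Multiplying the offset $n(\sigma)$ by a constant slightly below one moves $\Gamma$ strictly inside the road and changes its curvature arbitrarily little. Approximate that curvature in $L^1$ by a continuous piecewise linear function obeying the same bound, with a larger constant in $O(\eta)$. The resulting spline is $C^1$-close and can be cut or prolonged to end on the last section. This argument does not bound the number of clothoids.

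## 6. Optimality of the Exponent

The road is a slalom between two straights. Its apexes constrain an average of the curvature. A vehicle that accelerates well gains by slowing down in the middle and passing the two ends faster. A vehicle that accelerates poorly needs uniform curvature.

Let $N\to\infty$ through the integers, and put

$$\lambda=N^{-3},\qquad\ell=N\lambda=N^{-2},\qquad w=N^{-7},\qquad x_j=j\lambda .$$

Define the periodic wave

$$Z(x)=(-1)^j\left(\frac{\lambda^2}{8}-\frac{(x-x_j)^2}{2}\right)\qquad\text{for }|x-x_j|\le\frac\lambda2. \tag{11}$$

Let $g$ be continuous, linear on each cell $[x_j,x_{j+1}]$, zero outside $(0,\ell)$, and equal to $(-1)^{j+1}$ at $x_j$ for $0<j<N$. The mean of $|g|$ on each cell of $[0,\ell]$ is $1/2$. Integration by parts gives

$$\int g\,y''\,dx=\frac1\lambda\sum_{j=0}^N(-1)^je_j\,y(x_j),\qquad(e_j)=(1,3,4,\dots,4,3,1). \tag{12}$$

Let $Y$ be the $C^{1,1}$ function with $Y''=\operatorname{sign}g$ that equals $Z$ on $[x_1,x_{N-1}]$. It is affine on each side of $[0,\ell]$, and $|Y'|\le\lambda$. The reference line is the graph of

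$$Y_c(x)=Y(x)+w\sum_{j=0}^N(-1)^j\left(1-\frac{(x-x_j)^2}{w}\right)_+^2,\qquad-D\le x\le\ell+D,$$

with $D=32000$, and the edges are $n_\pm=\pm w$. For large $N$ the bumps are disjoint, $|Y_c''|\le9$ and $|Y_c'|\le2\lambda$. We may take $R=1/9$, so that $w/R=9N^{-7}$.

A graph with $|y-Y_c|\le w$ is a path, after its ends are adjusted by $O(w)$. In particular $Y$ is a path. Conversely, every point $(x,y)$ of the road has $|y-Y_c(x)|\le w\sqrt{1+4\lambda^2}$.

**Lemma 8.** *Every $C^{1,1}$ graph over $[0,\ell]$ in the road satisfies*

$$\int_0^\ell|g|\,(|y''|-1)\,dx\ge-o(\ell^2).$$

*Proof.* We have $(-1)^j(y-Y)(x_j)\ge-2w\lambda^2$. Apply (12) to $y-Y$ and use $gY''=|g|$. The error is $O(Nw\lambda)=o(\ell^2)$. ∎

The second path is obtained by shifting the phase of the slalom.

**Lemma 9.** *There is a path $y_f$, with slope $O(\lambda)$, such that $|y_f''|=O(\ell)$ outside $[0,\ell]$ and*

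$$|y_f''|\le1-\frac\ell4\cos\frac{2\pi x}{\ell}+\frac{\ell}{256}+o(\ell)\qquad\text{on }[0,\ell].$$

*Proof.* Put

$$\varepsilon=\frac{\ell^2}{16\pi},\qquad\phi(x)=-\varepsilon\sin\frac{2\pi x}{\ell},\qquad\mu=\frac{9\varepsilon^2}{\lambda^2}\le\frac{\ell}{256},$$

and let $y_f(x)=Y(x+\phi(x))+\mu Z(x)$. The map $x\mapsto x+\phi(x)$ is increasing and fixes $0$ and $\ell$. Also

$$y_f''=(1+\phi')^2\,Y''(x+\phi)+\phi''\,Y'(x+\phi)+\mu Z'',$$

where the middle term is $O(\lambda)=o(\ell)$. This gives the bounds on the derivatives.

It remains to prove $|y_f-Y_c|\le w$. Everywhere we have $|y_f-Y|\le\varepsilon\lambda+\mu\lambda^2\le w$. This settles the points outside the bumps, and one of the two inequalities on each bump.

On the $j$-th bump write $\xi=x-x_j$, so that $|\xi|\le\sqrt w$. Since $w-w(1-\xi^2/w)^2\ge\xi^2$, the other inequality follows from

$$(-1)^j(y_f-Y)\ge-\xi^2. \tag{13}$$

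For $0<j<N$, the function $Y$ is a parabola with vertex at $x_j$, so

$$|Y(x+\phi)-Y(x)|\le\varepsilon|\xi|+\varepsilon^2/2\le\xi^2+\varepsilon^2 .$$

For $j=0,N$ the same bound holds because $\lambda|\phi|\le2\pi\varepsilon|\xi|/N$. Finally, $(-1)^j\mu Z\ge\mu\lambda^2/9=\varepsilon^2$ on the bump. This proves (13). ∎

*Proof of the lower bound in Theorem 1.* Both vehicles have $A=1$ and no drag. The *strong* one has $\overline a=\underline a=1$. The *weak* one has $\overline a=\underline a=\beta=1/8000$.

With $|\dot v|\le a$, the least time to cover a distance at least $D$, starting from rest and ending with $v^2\le E\le 2aD$, is

$$H_a(E)=\frac{2\sqrt{aD+E/2}-\sqrt E}{a}.$$

Both vehicles have $aD\ge4$, hence $H_a'(1)\le-1/(4a)$.

The weak vehicle can follow $Y$ with speed $1$ over $[0,\ell]$. By Lemma 9, the strong vehicle can follow $y_f$ over $[0,\ell]$ with

$$v^2=1+\frac\ell4\cos\frac{2\pi x}{\ell}-\frac\ell8,$$

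whose derivative has modulus at most $\pi/2<2$. Outside $[0,\ell]$, constraint (2) is inactive on both paths for large $N$. Thus

$$T^*_{\rm weak}\le2H_\beta(1)+\ell+o(\ell),\qquad T^*_{\rm strong}\le2H_1(1+\ell/8)+\ell+o(\ell). \tag{14}$$

Let $\gamma$ be any path. There are two cases.

*(Case a)* Every motion of the weak vehicle along $\gamma$ has $v^2\le1-\ell/2000$ at some point with $0\le x\le\ell$. Then

$$T_{\rm weak}(\gamma)\ge2H_\beta(1-\ell/2000)-o(\ell)\ge T^*_{\rm weak}+\ell-o(\ell).$$

*(Case b)* Otherwise, $\gamma$ has no corner and $|k|\le1+\ell/2000+o(\ell)$ wherever $0\le x\le\ell$. Choose a subarc that crosses this range from left to right. It lies in a horizontal strip of height $O(\lambda^2)$, and each piece of length $\ell$ turns by at most $2\ell$. It is therefore a graph $y$ with slope $O(\ell)$.

Suppose that the strong vehicle enters this subarc with $v^2>1+\ell/16$. Since $|d(v^2)/ds|\le2$, constraint (2) gives

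$$|y''|-1\le-(\ell/16-2x)+o(\ell)\qquad\text{for }0\le x\le\ell/32 .$$

Hence

$$\int_0^\ell|g|\,(|y''|-1)\,dx\le\frac{\ell^2}{2}\left(\frac1{2000}-\frac1{1024}\right)+o(\ell^2),$$

which contradicts Lemma 8. The same argument applies at the exit. So $v^2\le1+\ell/16$ at both ends of the subarc, and $v\le1+O(\ell)$ in between. By (14),

$$T_{\rm strong}(\gamma)\ge2H_1(1+\ell/16)+\ell-o(\ell)\ge T^*_{\rm strong}+\ell/32-o(\ell).$$

The error terms are uniform in $\gamma$, and both optimal times are bounded independently of $N$. Every path therefore has a relative loss of at least a constant times $N^{-2}$ for one of the two vehicles. For small $\delta$, take the least $N$ with $9N^{-7}\le\delta$. ∎

## 7. Two Tests on a Long Slalom

Both the choice of the path and the form of the constraints matter in Theorem 1. One family of roads shows this.

Let $\lambda\to0$, let $D$ now be a multiple of $\lambda$, and let $Z$ be as in (11). The reference line is the graph of $2Z$ over $[0,D]$, with constant half-width $w=\lambda^2/8$. Here $R=1/2$, so $w/R\to0$.

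The graph of $Z$ is a path with $|k|\le1$. A second path is the cubic spline $S$ that has the symmetries of $Z$ and is given by

$$S(x)=\frac{\lambda^2}{8}-\frac{3x^2}{4}+\frac{x^3}{2\lambda}\qquad\text{for }0\le x\le\frac\lambda2 .$$

Indeed $-w\le S-2Z\le0$ on this interval. We have $|S''|\le3/2$, and $S''^2$ has mean $3/4$ on each cell.

Every graph in the road has $(-1)^jy(x_j)\ge(1-o(1))\lambda^2/8$. Define $g$ as in Section 6 on a block of $M$ consecutive cells. If $M\to\infty$, then (12) gives

$$\int g\,y''\,dx\ge(1-o(1))\frac{M\lambda}{2}=(1-o(1))\int|g|\,dx. \tag{15}$$

**Proposition 10.** *For every vehicle and every $\epsilon>0$, there are roads with arbitrarily small $w/R$ on which every path minimising $\int k^2ds$ has $T(\gamma)\ge(\sqrt{3/2}-\epsilon)\,T^*$.*

*Proof.* Choose the unit of length so that $A<v_\infty^2$. Fix $D$ and let $\lambda\to0$. Comparison with $S$ shows that a minimiser has $\int k^2ds\le3D/4$. Its direction therefore varies by $O(\sqrt\lambda)$ on each subarc of length $\lambda$. As it lies in a strip of height $O(\lambda^2)$, it is a graph $y$ with slope $o(1)$.

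Apply (15) to the whole road. Since $\int g^2=D/3$,

$$\int\left(y''-\tfrac32g\right)^2dx\le\tfrac34D-\tfrac32D+\tfrac34D+o(1)=o(1).$$

On every interval of fixed length, the essential supremum of $|k|$ is thus at least $3/2-o(1)$. By (2) and (3), $v^2\le2A/3+o(1)$ uniformly, so $T(\gamma)\ge D\sqrt{3/(2A)}-o(1)$.

Following $Z$ gives $T^*\le D/\sqrt A+C+o(1)$, where $C$ depends only on the vehicle. Take $D$ large. ∎

**Proposition 11.** *Replace the bounds on $a$ and $kv^2$ by the friction circle $a^2+k^2v^4\le1$. Consider the two vehicles with $c_0=0$ and $c_1\in\{0,2\}$. There is $\epsilon>0$ such that, on certain roads with arbitrarily small $w/R$, every path has $T(\gamma)\ge(1+\epsilon)T^*$ for one of them.*

*Proof.* Let $D=1/\lambda\to\infty$ through the integers. If the claim fails, then along a subsequence there are paths $\gamma$ with $T(\gamma)=(1+o(1))T^*$ for both vehicles.

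The vehicle without drag can follow $Z$ in time $(1+o(1))D$, so it has a motion of such a duration along $\gamma$. Near any point where $v^2\ge1/2$, the path is a graph with slope $o(1)$ over an interval of fixed length. Apply (15) there to blocks of $\lfloor\lambda^{-1/2}\rfloor$ cells, on which $v$ is constant up to $o(1)$. This gives $v\le1+o(1)$.

It follows that $\gamma$ has length $(1+o(1))D$, and that $v\ge1-o(1)$ outside a set of length $o(D)$. On the blocks crossed at such a speed, $|k|\le1+o(1)$. Then (15) forces $|k|\ge1-o(1)$ outside a set of total length $o(D)$.

For the vehicle with drag, $E=v^2\le1/2$ and $dE/ds=2(a-2E)$. Let $\bar E$ be the mean of $E$ over $\gamma$. Integration and concavity give

$$2\bar E\le\sqrt{1-\bar E^2}+o(1),$$

so $\bar E\le5^{-1/2}+o(1)$. By Jensen's inequality, $T(\gamma)\ge(1-o(1))\,5^{1/4}D$.

Along $S$ this vehicle may use $a=1-\frac58(ES'')^2$, which is admissible because $E|S''|\le3/4$. Over each cell $E$ then changes by

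$$2\lambda\left(1-\tfrac{15}{32}E^2-2E+o(1)\right).$$

For small $\lambda$ the bracket exceeds $0.004$ whenever $E\le0.45$. Hence $E\ge0.45-o(1)$ except on an initial stretch and a final braking stretch with $a=-1/2$, both of bounded length. So $T^*\le(1+o(1))D/\sqrt{0.45}$. Since $0.45>5^{-1/2}$, this is a contradiction. ∎

## 8. Conclusions, Future Work and Applications

For the vehicles and the rest-to-rest motions of Section 2, splitting the minimum time problem is asymptotically exact on narrow roads, and its worst-case loss has order $(w/R)^{2/7}$. One path can be stored for the road. A change of engine, brakes, drag or grip within the stated class then requires only a new sequence of the manoeuvres solved in [1]. The minimum curvature line does not have this property.

The result is asymptotic. Our constants are large and give no useful numerical estimate for a particular circuit, and we have not analysed the cost of computing $\Gamma$. Good constants, wide hairpins and prescribed nonzero end speeds remain to be treated. Proposition 11 also raises the question of the exact limiting loss under a friction circle.

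## Appendix: Algorithms collected

**Algorithm 1 (once for each road).**

1. Determine the passable radii $\rho_0$ and the envelope $\rho$ of (5).
2. Place the nodes $\sigma_i$ and choose the local arcs $\gamma_i$ as in Section 5.1.
3. Join consecutive arcs by Lemma 5 to obtain $\Gamma$.

**Algorithm 2 (once for each vehicle).**

1. Compute the speed limits $V_i$ of Section 5.2.
2. Form the envelope $\min_i\Phi_i$ and keep the nodes at which it equals $V_i^2$.
3. Between consecutive kept nodes, compute the Bang-Bang manoeuvre by the method of [1].
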